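# Mod-VFL: Unbiased Vertical Federated Learning and the One-Bit Cost of Feature Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In PBM-VFL (Tran et al., 2025), parties securely add noisy quantized embeddings, and a server differentiates its loss at the noisy sum. The messages grow with the number of parties, and the gradient is biased. We ask how small the modulus of the secure sum can be if the server needs only an unbiased gradient. The answer is governed by the complex singularities of the gradient. Under sample privacy, modulus $K$ suffices if the gradient is holomorphic near a closed lens with corner angle $2\pi/K$, and holomorphy in the open lens is necessary. Under feature privacy at the level of PBM-VFL, a rhombus replaces the lens. The resulting training algorithm has no error floor. For the logistic loss the thresholds are exact: one bit per party suffices if and only if the logit bound is below $\pi$, and feature privacy costs exactly one more bit. We also determine error exponents below the thresholds.

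## 1 Introduction

In Vertical Federated Learning (VFL), $M$ parties hold different features of the same samples. Each party maps its features to an embedding in $\mathbb R^P$, and a server predicts a label from the sum of the embeddings.

Tran et al. (2025) protect this sum with secure aggregation and the Poisson Binomial Mechanism (PBM). They distinguish *feature privacy*, which hides one party's contribution, from *sample privacy*, which hides all contributions to a sample. With PBM parameters $b$ and $\beta$, a party uploads $O(P\log(bM))$ bits per sample. Their convergence bound has a term proportional to $1/(b\beta^2)$ that does not decrease with training, because the noise passes through a nonlinear gradient.

The server, however, has no use for the sum itself. **How small can the aggregation modulus be if we ask only for an unbiased gradient, and does the answer depend on which notion of privacy is required?**

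For an example, let the embeddings lie in $[-1,1]$ and have average $s$. Choose $n$ parties with replacement, and let each round its embedding to a random sign without bias. One sum modulo 2 reveals the product of the signs, whose mean is $s^n$. A random $n$ therefore estimates any power series with summable coefficients. The logistic function $1/(1+e^{-Rs})$ has poles at $\pm i\pi/R$, so this works when $R<\pi$. We show that no one-bit protocol has a larger range, and we find the corresponding condition for every modulus.

Our contributions are as follows.

1. We give private mechanisms that produce exactly unbiased gradients from one residue modulo $K$ per party. For a fixed function of the average embedding, neither $K$ nor the variance bound depends on $M$.
2. We prove that the resulting algorithm, Mod-VFL, converges without an error floor.
3. We prove converses in every dimension. They allow biased estimators and any fixed number of adaptive secure sums per sample.
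4. For the logistic loss we find the optimal modulus under both privacy notions, and error exponents for smaller moduli. At a bounded sample budget, PBM attains no polynomial rate with any decoder.

**Related work.** Private mechanisms for secure aggregation (Kairouz et al., 2021; Chen et al., 2022b) and their communication lower bounds (Chen et al., 2022a) concern the sum itself. Our target is a nonlinear function of it.

The closest work on bias postprocesses additive noise. Stefanski (1989) treats Gaussian noise, Calmon et al. (2025) Laplace noise, and Hillebrand et al. (2026) and Du et al. (2026) discrete and multivariate noise. Laplace debiasing covers more functions than our mechanisms do. These methods, however, release a real number or an integer whose range grows with that of the statistic. They do not address a fixed modulus.

We borrow several ideas. Estimating exponentials through Poisson counts is standard for Bernoulli factories (Dughmi et al., 2017), and Wang (2024) decodes Poissonized sketches through characters. The angle $\pi/2-\pi/K$ goes back to Dmitriev and Dynkin (1946). Dualizing a two-point bound follows Polyanskiy and Wu (2019), and deriving exponents by complex analysis follows Polyanskiy et al. (2017). To our knowledge, the lens and rhombus criteria and the resulting separation of the two privacy notions are new.

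**Outline.** Sec. 2 collects tools. Secs. 3 and 4 define the problem and the privacy goals. Sec. 5 gives the algorithm, Sec. 6 analyzes it, and Sec. 7 concludes. Longer proofs are in the appendix.

## 2 Background

### 2.1 Differential Privacy

A mechanism is $\epsilon$-DP if the likelihood ratio between adjacent inputs is at most $e^\epsilon$. It is then $(\alpha,\alpha\epsilon^2/2)$-Rényi DP (RDP) for every $\alpha>1$, and its KL divergence is at most $\epsilon^2/2$ (Bun and Steinke, 2016). RDP budgets add under adaptive composition. Our lower bounds use only KL divergence, so they apply to RDP of every order.

### 2.2 Poisson Binomial Mechanism

PBM encodes each coordinate $x\in[-1,1]$ as $\mathrm{Binom}(b,\frac12+\beta x)$, where $\beta\le\frac14$, and releases the sum over parties. Changing one party costs $O(\alpha Pb\beta^2/M)$ in RDP (Chen et al., 2022b). Changing all inputs from $-1$ to $1$ costs at least $8PMb\beta^2$ in KL divergence, by Pinsker's inequality for each trial.

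### 2.3 Holomorphic Functions

We use Montel's theorem and the *two-constants theorem* (Ransford, 1995). The latter concerns a holomorphic $E$ on a bounded planar domain. If $|E|\le B$ on the domain and $|E|\le\delta$ on a boundary segment, then $|E(z)|\le\delta^{1-\gamma}B^\gamma$. Here $\gamma$ is the harmonic measure at $z$ of the rest of the boundary.

Write $\xi\cdot z=\sum_p\xi_pz_p$ and $S_D(\xi)=\sup_{z\in D}\operatorname{Re}(\xi\cdot z)$. The next lemma is a form of the classical representation of holomorphic functions by exponentials.

**Lemma 2.1.** *Let $D\subset\mathbb C^P$ be bounded and convex, and let $U\supset\overline D$ be open. There is a random triple $(\zeta,\xi,\kappa)\in U\times(\mathbb C^P\setminus\{0\})\times\mathbb C$, with $\mathbb E|\xi|<\infty$ and $|\kappa|(1+|\xi|)^2$ bounded, such that every $f$ holomorphic on $U$ satisfies*
$$f(z)=\mathbb E\big[\kappa f(\zeta)\,e^{\xi\cdot z-S_D(\xi)}\big],\qquad z\in\overline D.$$

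## 3 Training Problem

Party $m$ has features $\mathbf X_m$ and a local network $h_m$. The server has the labels and parameters $\theta_0$. The objective is
$$\mathcal L(\Theta)=\frac1N\sum_{i=1}^N\ell\Big(\theta_0,\sum_{m=1}^Mh_m(\theta_m;\mathbf X_m^i);y^i\Big).$$

**Assumption 3.1 (Smoothness and boundedness).** $\mathcal L$ is $L$-smooth and bounded below, $\|h_m\|_\infty\le C$, and $\|\nabla_{\theta_m}h_m\|_F\le H_m$.

For one sample, put $x_m=h_m/C\in[-1,1]^P$ and $s=\frac1M\sum_mx_m$. Backpropagation needs $\nabla_0\ell(\theta_0,MCs;y)$ and $\nabla_h\ell(\theta_0,MCs;y)$. Each coordinate of these is a function $f(s)$.

We now define the two regions. Fix $K\ge2$, and let $\omega=e^{2\pi i/K}$ and $\mathcal V=\{-1,1\}^P$. On $\mathcal A=\{w\in\mathbb C^{\mathcal V}:\sum_vw_v=1\}$, set
$$s(w)=\sum_vw_vv,\qquad \phi_k(w)=\sum_vw_v\omega^{k(v)},$$
where $k$ ranges over the nonconstant maps $\mathcal V\to\mathbb Z_K$. Let
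$$\Omega^{\rm lens}=\{w\in\mathcal A:|\phi_k(w)|<1\ \forall k\},\qquad
\Omega^{\rm rhom}=\{w\in\mathcal A:\operatorname{Re}w_v>\cot(\tfrac\pi K)|\operatorname{Im}w_v|\ \forall v\}.$$
These sets are open and convex, and they contain the set $\Delta$ of strictly positive probability vectors. They are bounded, except for $\Omega^{\rm rhom}$ when $K=2$.

**Definition 3.2.** $\mathrm{Lens}_K=s(\Omega^{\rm lens})$ and $\mathrm{Rhom}_K=s(\Omega^{\rm rhom})$.

Since $s(\Delta)=(-1,1)^P$,
$$\mathrm{Rhom}_K=\{z:\operatorname{Re}z\pm\cot(\tfrac\pi K)\operatorname{Im}z\in(-1,1)^P\}.\tag{1}$$
For $P=1$ and $z=s(w)$, the moduli $|\phi_k(w)|$ are the numbers $|\cos\frac{\pi j}K+iz\sin\frac{\pi j}K|$ with $0<j<K$. Hence
$$\mathrm{Lens}_K=\{z:|z|^2+2\cot(\tfrac\pi K)|\operatorname{Im}z|<1\}=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<\frac\pi K\Big\}.\tag{2}$$
The planar lens has half-height $\tan(\pi/2K)$, and the rhombus has half-height $\tan(\pi/K)$. For $K=2$ they are the unit disk and a vertical strip. In higher dimensions, each coordinate of a point of $\mathrm{Lens}_K$ lies in the planar lens, as one sees by letting $k$ depend on one coordinate.

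**Assumption 3.3 (Analytic fusion on a region $D$).** There is an open $U\supset\overline D$ to which $s\mapsto\nabla_0\ell$ and $s\mapsto\nabla_h\ell$ extend holomorphically, with norms at most $G_0$ and $G_h$, for all $\theta_0$ and $y$.

The server in the experiments of Tran et al. is a linear layer with cross-entropy loss. Suppose its weights on $s$ are fixed, or are smoothly parametrized within a bounded set, and that any two rows are at $\ell_1$-distance at most $R$. Assumption 3.3 holds if $R$ times the half-height is below $\pi$. The exponentiated logits then lie in a sector of opening less than $\pi$, so the softmax is bounded.

## 4 Privacy Goals

**Definition 4.1.** A *$(K,r)$-release* has public randomness $W$ and $r$ rounds. In each round every party chooses an element of $\mathbb Z_K$, using its input $x_m$, its private coins, $W$, and the earlier sums. Secure aggregation reveals the sum modulo $K$. The *view* consists of $W$ and the $r$ sums.

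Any pairwise seeds are used only for masking. A release is *sample private* if its view is $\epsilon$-DP when all inputs may change. It is *feature private* if its view is $(\epsilon/M)$-DP when one input may change. Throughout, $\epsilon\in(0,1]$ is fixed.

Feature privacy at this level implies sample privacy. By Sec. 2.2, it matches the order of PBM's feature RDP at sample budget $\epsilon^2$. No smaller order is useful: if one party affects the view by $o(1/M)$ in total variation, all parties together affect it by $o(1)$.

To allow biased methods, we measure accuracy over many samples. Draw $N$ independent input tuples from an unknown distribution $\mathcal P$. Apply one release to each, chosen according to the earlier views, and estimate $\mathbb E_{\mathcal P}f(s)$ by any function of the views. For a given class of releases, define
$$\mathcal E_N(f)=\liminf_{M\to\infty}\ \inf_{\text{procedures}}\ \sup_{\mathcal P}\ (\text{root mean squared error}).$$
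We write $\mathcal E_N^{\rm sample}$ and $\mathcal E_N^{\rm feat}$ for sample private and feature private $(K,r)$-releases, with $K$ and $r$ fixed. An unbiased estimator whose variance is bounded uniformly in $M$ gives $\mathcal E_N=O(N^{-1/2})$.

## 5 Algorithm

By Lemma 2.1, it suffices to estimate exponentials. We use a *Poisson encoder* for $D=\mathrm{Rhom}_K$ with $K\ge3$, and a *Binomial encoder* for $D=\mathrm{Lens}_K$. The second needs the following coefficients.

**Lemma 5.1.** *Let $D=\mathrm{Lens}_K$. For every $\xi$ there are complex numbers $t_0$ and $(t_k)$, with $\sum_k|t_k|=O(|\xi|)$, such that*
$$\xi\cdot s(w)=t_0+\sum_kt_k\phi_k(w)\ \text{ on }\mathcal A,\qquad \operatorname{Re}t_0+\sum_k|t_k|=S_D(\xi).$$

**Algorithm 1: Modular release**

1. Publicly draw $(\zeta,\xi,\kappa)$ from Lemma 2.1.
2. Compute counts $c_m$, a scale $\Lambda$ and a phase $\varphi$ with one of the encoders.
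   - *Poisson.* Write $\xi=(\omega-1)a^++(\bar\omega-1)a^-$ with $a^\pm\in\mathbb R^P$. Party $m$ privately draws independent $n_m^\pm\sim\mathrm{Poi}\big((a^\pm\cdot x_m+\|a^\pm\|_1)/M\big)$ and sets $c_m=n_m^+-n_m^-$. Let $\Lambda=2(\|a^+\|_1+\|a^-\|_1)$ and $\varphi=e^{-i\sin(2\pi/K)(\|a^+\|_1-\|a^-\|_1)}$.
   - *Binomial.* For each $k$, publicly create $n_k\sim\mathrm{Poi}(|t_k|)$ tickets of type $k$. Give each ticket to an independent uniform party. For each ticket, its holder privately draws a fresh $v\in\mathcal V$ with mean $x_m$ and adds $k(v)$ to $c_m$. Let $\Lambda=1$ and $\varphi=e^{i\operatorname{Im}t_0}\prod_{k:t_k\ne0}(t_k/|t_k|)^{n_k}$.
3. Set $\tau=\epsilon/(\epsilon+K\Lambda)$. Party $m$ submits $c_m\bmod K$ with probability $\tau^{1/M}$, and a uniform residue otherwise.
4. The server receives the sum $Q\in\mathbb Z_K$ and outputs $\hat f=\operatorname{Re}\big(\tau^{-1}\kappa\varphi\,\omega^Qf(\zeta)\big)$.

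**Algorithm 2: Mod-VFL.** In each of $T$ iterations:

1. Draw $B$ samples uniformly with replacement, and run Algorithm 1 independently on each.
2. The server decodes $\nabla_0\ell$ and $\nabla_h\ell$, and sends the latter to the parties.
3. The parties apply the chain rule. Everyone takes a step of size $\eta$ along the negative average estimated gradient.

**Information Sharing.** The encoders do not depend on $f$, so one residue serves all gradient coordinates. The server's reply is a postprocessing of the view and the label.

**Communication Cost.** A party uploads $\lceil\log_2K\rceil$ bits per sample. The public randomness can come from the seed that selects minibatches. The downlink is that of PBM-VFL.

## 6 Analysis

### 6.1 Privacy

**Theorem 6.1.** *The Poisson release is feature private. The Binomial release is sample private, and changing one party's input costs $O(\epsilon^2/M)$ in KL divergence.*

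*Proof.* Condition on $W$, and let $p_j(x)$ be the probability that $\sum_mc_m\equiv j$. One uniform residue makes the whole sum uniform, so
$$\Pr(Q=j)=\tau p_j(x)+(1-\tau)/K.$$
The likelihood ratio between inputs $x$ and $x'$ is therefore at most $1+(\epsilon/\Lambda)|p_j(x)-p_j(x')|$.

For the Poisson encoder, one party changes the two Poisson means by at most $\Lambda/M$ in total. Poisson laws differ in total variation by at most the difference of their means. The ratio is thus at most $1+\epsilon/M$.

For the Binomial encoder, the ratio is at most $1+\epsilon$. A party affects the view only if it holds a ticket, which has probability at most $\mathbb E\sum_k|t_k|/M=O(1/M)$. ∎

By composition, Mod-VFL with the Poisson encoder is $(\alpha,\alpha TB\epsilon^2/(2M^2))$-RDP for a party's entire feature set. We charge all $TB$ releases, rather than the $TB/N$ charged by Tran et al., because replacing a feature set can change the embedding of every sample. Our sample privacy statements are per release. They do not account for a sample's later influence through the local parameters.

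To protect also against a party that subtracts its own residue, use $\tau^{1/(M-1)}$ in step 3 and divide by $\tau^{M/(M-1)}\ge\tau^2$ in step 4. The proofs are unchanged, except that $1/\epsilon$ in Theorem 6.2 becomes at most $1/\epsilon^2$.

### 6.2 Convergence

**Theorem 6.2.** *For either encoder there is a constant $A=A(K,P,U)$ with the following property. For every $f$ holomorphic on $U$, every $M$, and all inputs,*
$$\mathbb E\hat f=\operatorname{Re}f(s),\qquad|\hat f|\le\frac A\epsilon\sup_U|f|.$$
*The same holds for vector-valued $f$ with the Euclidean norm.*

*Proof.* We first show that
$$\mathbb E\big[\varphi\,\omega^{\sum_mc_m}\mid\zeta,\xi,\kappa\big]=e^{\xi\cdot s-S_D(\xi)}.\tag{3}$$

For the Poisson encoder, put $g=1-\cos(2\pi/K)$. Then
$$\operatorname{Re}(\xi\cdot z)=-g\sum_\pm a^\pm\cdot\big(\operatorname{Re}z\pm\cot(\tfrac\pi K)\operatorname{Im}z\big),$$
so (1) gives $S_D(\xi)=g(\|a^+\|_1+\|a^-\|_1)$. The Poisson generating function gives
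$$\mathbb E\,\omega^{\sum_mc_m}=\exp\big(\xi\cdot s+(\omega-1)\|a^+\|_1+(\bar\omega-1)\|a^-\|_1\big).$$
Multiplying by $\varphi$ proves (3).

For the Binomial encoder, let $w$ be the average of the parties' rounding distributions, so that $s(w)=s$. Tickets are independent, and one of type $k$ contributes a factor with mean $\phi_k(w)$. The left side of (3) is therefore
$$\exp\Big(i\operatorname{Im}t_0+\sum_k\big(t_k\phi_k(w)-|t_k|\big)\Big),$$
and Lemma 5.1 proves (3).

Step 3 multiplies this expectation by $\tau$, so Lemma 2.1 gives $\mathbb E\hat f=\operatorname{Re}f(s)$. The bound follows from $\tau^{-1}=O((1+|\xi|)/\epsilon)$ and the bound on $\kappa$. ∎

**Theorem 6.3.** *Under Assumptions 3.1 and 3.3, if $\eta\le1/L$, then Mod-VFL satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2\le\frac{2(\mathcal L(\Theta^0)-\inf\mathcal L)}{\eta T}+\frac{L\eta\Gamma^2}{B},\qquad\Gamma^2=\frac{A^2}{\epsilon^2}\Big(G_0^2+G_h^2\sum_mH_m^2\Big).$$

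*Proof.* The chain rule is linear in the decoded vector. By Theorem 6.2, each sample gives an unbiased estimate of $\nabla\mathcal L(\Theta^t)$ with norm at most $\Gamma$. Smoothness gives
$$\mathbb E_t\mathcal L(\Theta^{t+1})\le\mathcal L(\Theta^t)-\frac\eta2\|\nabla\mathcal L(\Theta^t)\|^2+\frac{L\eta^2\Gamma^2}{2B}.$$
Sum over $t$. ∎

With $\eta$ of order $T^{-1/2}$, the bound is $O(T^{-1/2})$ at a fixed modulus and a fixed budget per release.

### 6.3 Lower Bounds

Neither region can be made smaller.

**Theorem 6.4.** *Let $f:[-1,1]^P\to\mathbb R$ be continuous, and fix $K$ and $r$.*

1. *If $\mathcal E_N^{\rm sample}(f)=O(N^{-1/2})$, then $f$ extends from the open cube to a bounded holomorphic function on $\mathrm{Lens}_K$. This holds even for releases with no privacy constraint.*
2. *If $\mathcal E_N^{\rm feat}(f)=O(N^{-1/2})$, then $f$ extends holomorphically to $\mathrm{Rhom}_K$, and the extension is bounded when $K\ge3$. This holds for any class of releases in which changing one party costs at most $\rho_M=o(1/M)$ in KL divergence.*

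By Theorem 6.1, the condition $o(1/M)$ cannot be relaxed to $O(1/M)$. The regions do not depend on $r$, so sending a fixed number of additional residues does not compensate for a small modulus.

### 6.4 Tradeoffs

Let $P=1$ and $f_R(s)=1/(1+e^{-Rs})$. Up to subtracting the label, this is the derivative of the logistic loss at a logit in $[-R,R]$. Put $\vartheta=\arctan(\pi/R)$.

**Theorem 6.5.** *For every fixed $r\ge1$:*

1. *$\mathcal E_N^{\rm sample}(f_R)=O(N^{-1/2})$ if and only if $K>\pi/(2\vartheta)$. If $K<\pi/(2\vartheta)$, then*
$$\mathcal E_N^{\rm sample}(f_R)=N^{-K\vartheta/\pi+o(1)}.$$
2. *$\mathcal E_N^{\rm feat}(f_R)=O(N^{-1/2})$ if and only if $K>\pi/\vartheta$. If $3\le K<\pi/\vartheta$, then*
$$\mathcal E_N^{\rm feat}(f_R)=N^{-\gamma/2+o(1)}.$$
*Here $\gamma$ is the harmonic measure at $i\pi/R$ of the slanted sides of the triangle with vertices $\pm1$ and $i\tan(\pi/K)$.*

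Thus modulus $K$ attains the rate $N^{-1/2}$ under sample privacy exactly when modulus $2K$ does so under feature privacy. Other aggregation groups do not help, since an abelian group of order $K$ embeds in some $\mathbb Z_K^r$. Feature privacy therefore costs exactly one bit, for every $R$.

*Table 1: Supremum of the logit bounds $R$ that admit the rate $N^{-1/2}$.*

| Bits per party | Sample privacy | Feature privacy |
|---|---|---|
| 1 | $\pi$ | none |
| 2 | 7.58 | $\pi$ |
| 3 | 15.79 | 7.58 |
| $j$ | $\pi\cot(\pi/2^{j+1})$ | $\pi\cot(\pi/2^{j})$ |

Under sample privacy, even one bit gives a polynomial rate for every $R$. PBM does not, whatever its message length and decoder. This parallels the Gaussian obstruction of Stefanski (1989).

**Theorem 6.6.** *For PBM releases whose sample KL budget is at most 1, $\mathcal E_N(f_R)\ge N^{-o(1)}$ for every $R>0$.*

The lower bounds in Theorems 6.5 and 6.6 also hold for learning the server's optimal intercept, as shown in Appendix A.5.

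## 7 Conclusion

A constant modulus suffices for unbiased private gradients of analytic fusion models in VFL. The required modulus is determined by a lens under sample privacy and by a rhombus under feature privacy.

For general $f$, our sufficient and necessary conditions differ at the boundary of the region. For feature privacy with $K=2$ we prove only necessity. The lower bounds take $M\to\infty$ with $f$ and the per-sample message length fixed, and they exclude pooling messages across samples. The constant $A$ is not optimized and may grow rapidly with $P$. We have not evaluated the algorithm experimentally.

## A Proofs

### A.1 Proof of Lemma 2.1

Choose a smoothly bounded convex domain $V$ with $\overline D\subset V$ and $\overline V\subset U$ compact. Let $\mathbf n(\zeta)$ be the complex conjugate of its outer unit normal. The Cauchy–Leray formula (Range, 1986, Ch. IV) provides a finite complex measure $\sigma$ on $\partial V$, independent of $f$, such that
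$$f(z)=\int f(\zeta)\,\big(\mathbf n(\zeta)\cdot(\zeta-z)\big)^{-P}d\sigma(\zeta),\qquad z\in V.$$
With $d=\operatorname{dist}(\overline D,\partial V)>0$, convexity gives $S_D(\mathbf n(\zeta))\le\operatorname{Re}(\mathbf n(\zeta)\cdot\zeta)-d$.

Draw $\zeta$ from $|\sigma|/\|\sigma\|$. Independently draw an exponential variable $t$ of rate $d/2$. Set $\xi=t\,\mathbf n(\zeta)$ and
$$\kappa=\|\sigma\|\frac{d\sigma}{d|\sigma|}(\zeta)\,\frac{2t^{P-1}e^{td/2}}{d\,(P-1)!}\,e^{S_D(\xi)-\xi\cdot\zeta}.$$
Then $|\kappa|=O(t^{P-1}e^{-td/2})$, which gives the stated bounds. The identity follows from Fubini's theorem and
$$y^{-P}=\frac1{(P-1)!}\int_0^\infty t^{P-1}e^{-ty}\,dt,\qquad\operatorname{Re}y>0.\qquad∎$$

### A.2 Proof of Lemma 5.1

Maximize $\operatorname{Re}(\xi\cdot s(w))$ over $w\in\mathcal A$ subject to $|\phi_k(w)|\le1$ for all $k$. The feasible set is compact, and the uniform vector $u$ is strictly feasible. So the maximum is $S_D(\xi)$, and the KKT conditions hold at a maximizer $w^*$.

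Let $\lambda_k\ge0$ be the multipliers, which vanish unless $|\phi_k(w^*)|=1$. Put $t_k=\lambda_k\overline{\phi_k(w^*)}$. Stationarity says that the complex affine function $\xi\cdot s(w)-\sum_kt_k\phi_k(w)$ has constant real part. It is therefore a constant $t_0$. Evaluation at $w^*$ gives the second identity.

Let $c=\max_k|\phi_k(u)|<1$. Evaluation at $u$ gives $\operatorname{Re}t_0\ge-c\sum_k|t_k|$, so $(1-c)\sum_k|t_k|\le S_D(\xi)=O(|\xi|)$. The conditions are semialgebraic, so the coefficients can be chosen measurably in $\xi$. ∎

### A.3 Proof of Theorem 6.4

We show that the likelihood ratios of every release are close to bounded holomorphic functions. Duality then transfers this property to $f$.

Let $G$ be an abelian group of order at most $n$, where $n\ge2$. Let $\mu$ be a probability measure on $G$, and let $\chi$ be a character with $\chi(g)\ne1$. Since $1-\operatorname{Re}\chi(g)\ge8/n^2$, expanding $|\hat\mu(\chi)|^2$ gives
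$$|\hat\mu(\chi)|\le\exp\big(-8\mu(0)\mu(g)/n^2\big).\tag{4}$$

The first lemma turns Fourier bounds into relative bounds, including at very unlikely outcomes.

**Lemma A.1.** *Let $\mu_1,\dots,\mu_M$ be probability measures on $G$, and let $a\ge1$. Suppose complex measures $\nu_m$ satisfy $|\nu_m|\le a\mu_m$ pointwise and $|\hat\nu_m|\le1$. Then, pointwise,*
$$|\nu_1*\cdots*\nu_M|\le C_*\,(\mu_1*\cdots*\mu_M),$$
*where $C_*=C_*(n,a)\ge1$ does not depend on $M$.*

*Proof.* Translate each pair so that $\mu_m(0)\ge1/n$. Let $\lambda=n+n^4$, and let $H$ be the subgroup generated by all $g$ with $\sum_m\mu_m(g)\ge\lambda$. Then $E:=\sum_m\mu_m(G\setminus H)\le n\lambda$.

Fix $j\in G$. A *pattern* is an index set $I$ together with elements $g_m\notin H$ for $m\in I$. Its weight is $\prod_{m\in I}\mu_m(g_m)$. It is *good* if $\sum_{m\in I}g_m\in j+H$. Let $\Pi$ be the total weight of the good patterns with $|I|<n$.

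*Upper bound.* Expand the convolution of the $\nu_m$ according to the pattern of summands outside $H$. The remaining factor is a convolution of restrictions $\nu_m1_H$. It is supported on $H$, and its Fourier coefficients are at most $\prod_m(1+a\mu_m(G\setminus H))\le e^{aE}$ in modulus. By Fourier inversion, so are its point masses.

Any $n$ elements of $G$ contain a nonempty subfamily with sum zero. Every good pattern therefore contains a good pattern of size less than $n$. Summing over the extensions of such a pattern costs another factor of at most $e^{aE}$. Thus
$$|(\nu_1*\cdots*\nu_M)(j)|\le a^ne^{2aE}\Pi.$$

*Lower bound.* Take independent summands with laws $\mu_m$, and fix a good pattern with $|I|<n$. Since $\mu_m(H)\ge1/n$, the other summands all lie in $H$ with probability at least $e^{-nE}$. Condition on this event.

A nontrivial character of $H$ is nontrivial on one of the generators. By (4), its expectation on the sum of these summands has modulus at most $e^{-8(\lambda-n)/n^3}\le1/(2n)$. By Fourier inversion, that sum takes each value in $H$ with probability at least $1/(2n)$. Distinct patterns are disjoint events, so
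$$(\mu_1*\cdots*\mu_M)(j)\ge e^{-nE}\Pi/(2n).\qquad∎$$

Now let $n=K^r$, and let $u\in\Delta$ be uniform. In case 1 of the theorem, take $\Omega=\Omega^{\rm lens}$. In case 2, take any bounded open convex $\Omega\ni u$ whose closure lies in $\Omega^{\rm rhom}$. Choose $a$ with $2^P|w_v|\le a$ on $\Omega$, and put $C_*=C_*(n,a)$.

Let $\mathcal H$ be the set of holomorphic functions on $\Omega$ that are bounded by 1 and real on $\Omega\cap\Delta$. For a finitely supported real function $\psi$ on $\Omega\cap\Delta$, put
$$\|\psi\|_*=\sup_{F\in\mathcal H}\Big|\sum_w\psi_wF(w)\Big|.$$
For $w\in\Delta$, let $\mathbb P_w$ be the law of the view when the inputs are independent with law $w$. Let $Z_w=d\mathbb P_w/d\mathbb P_u$.

**Lemma A.2.** *For each such $\psi$, uniformly over the permitted releases as $M\to\infty$,*
$$\Big\|\sum_w\psi_wZ_w\Big\|_{L^2(\mathbb P_u)}\le C_*\|\psi\|_*+o(1).\tag{5}$$

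*Proof.* Fix $W$ and a transcript $j\in G=\mathbb Z_K^r$. Let $\mu_{m,v}$ be the law of the $r$ residues that party $m$ would submit on input $v$ if the announced sums were $j$. By induction on rounds, the transcript equals $j$ exactly when these hypothetical messages add to $j$. Hence
$$p(x):=\Pr(j\mid W,x)=(\mu_{1,x_1}*\cdots*\mu_{M,x_M})(j).$$
For $w\in\Omega$, put $\nu_m^w=\sum_vw_v\mu_{m,v}$, $\mu_m=\nu_m^u$, and $p_w=(\nu_1^w*\cdots*\nu_M^w)(j)$. Then $|\nu_m^w|\le a\mu_m$, and $Z_w=p_w/p_u$ for $w\in\Delta$. We discard transcripts with $p_u=0$, since $p_w=0$ there.

*Case 1.* Characters of $G$ take values in the $K$th roots of unity. So $\hat\nu_m^w(\chi)$ is a convex combination of numbers $\sum_vw_v\omega^{k(v)}$, with constant $k$ allowed. Its modulus is at most 1 on $\Omega^{\rm lens}$. By Lemma A.1, the real polynomial $w\mapsto p_w/p_u$ lies in $C_*\mathcal H$. This proves (5).

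*Case 2.* We construct, for each view, a function $\Phi\in C_*\mathcal H$ that approximates $Z_w$.

*Construction.* Translate each party's messages, and $j$ accordingly, so that $\mu_m(0)\ge1/n$. Choose $\delta_0\in(0,\pi/K)$ with $|\arg w_v|\le\pi/K-\delta_0$ on $\Omega$, and put $\eta_0=\sin(\delta_0)/a$. For a parameter $\lambda>0$, let $H$ be generated by all $g$ with $\sum_m\mu_m(g)\ge\lambda$. The set
$$J=\{m:\mu_m(G\setminus H)>\eta_0\}$$
has size at most $q:=n\lambda/\eta_0$. Let $\sigma^w$ be the convolution of the $\mu_m$ for $m\in J$ and the $\nu_m^w$ for $m\notin J$. Define
$$\Phi(w)=\sigma^w(j+H)/\sigma^u(j+H).$$

*Boundedness.* Let $\chi$ be trivial on $H$, and let $m\notin J$. Each $d_v=1-\hat\mu_{m,v}(\chi)$ is a nonnegative combination of numbers $1-\omega^l$. It therefore lies in the sector $|\arg|\le\pi/2-\pi/K$. Also $\sum_v|d_v|\le2^{P+1}\eta_0$.

It follows that $y=\sum_vw_vd_v$ lies in the sector $|\arg|\le\pi/2-\delta_0$ and satisfies $|y|\le2\sin\delta_0$. Thus
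$$|\hat\nu_m^w(\chi)|^2=|1-y|^2\le1-2|y|\sin\delta_0+|y|^2\le1.$$
Lemma A.1, applied on $G/H$, gives $\Phi\in C_*\mathcal H$. This bound does not depend on $\lambda$.

*Approximation.* Fix $w\in\Omega\cap\Delta$, and put $c=2^P\min_vw_v\in(0,1]$. The $m$th factors of $\sigma^w$ and $\sigma^u$ dominate $c\mu_m$. By (4), the Fourier coefficients of these two measures at characters nontrivial on $H$ are at most $e_\lambda=\exp(-8c^2\lambda/n^3)$ in modulus. Both measures therefore satisfy $|\sigma(j)-\sigma(j+H)/|H||\le e_\lambda$. Since $\sigma^u(j)=p_u$,
$$|\Phi(w)p_u-\sigma^w(j)|\le(C_*+1)e_\lambda.$$

It remains to restore the inputs of the parties in $J$. For $X\sim w^{\otimes M}$, define
$$\iota_m=\mathbb E_X\max_v|p(X)-p(X^{m\to v})|,$$
where $X^{m\to v}$ has its $m$th input replaced by $v$. Change the input laws in $J$ from $w$ to $u$ one at a time. Each intermediate product law has density at most $c^{-q}$ with respect to $w^{\otimes M}$. Hence
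$$|\sigma^w(j)-p_w|\le c^{-q}\sum_{m\in J}\iota_m\le c^{-q}\Big(q\sum_{m=1}^M\iota_m^2\Big)^{1/2}.$$
The view includes $W$, so Pinsker's inequality, averaged over $W$, gives $\mathbb E_W\iota_m^2\le2^{P-1}\rho_M$. Averaging over $W$ and summing over transcripts yields
$$\|Z_w-\Phi(w)\|_{L^1(\mathbb P_u)}\le n\Big((C_*+1)e_\lambda+c^{-q}\sqrt{2^{P-1}qM\rho_M}\Big).$$
Since $M\rho_M\to0$, we can let $\lambda\to\infty$ slowly enough that this tends to zero on the finite support of $\psi$.

For real $w\in\Omega\cap\Delta$, the $\nu_m^w$ are probability measures, so Lemma A.1 also gives $Z_w\le C_*$. The convergence thus holds in $L^2$, which proves (5). ∎

**Lemma A.3.** *If $\delta>\mathcal E_N(f)$, there is a holomorphic $F$ on $\Omega$ with*
$$|F-f\circ s|\le6\delta\ \text{ on }\Omega\cap\Delta,\qquad|F-f(0)|\le24C_*\sqrt N\,\delta\ \text{ on }\Omega.\tag{6}$$

*Proof.* Take a finite set $Y\subset\Omega\cap\Delta$ containing $u$. Take $\psi\in\mathbb R^Y$ with $\sum_w\psi_w=0$ and
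$$2\|\psi\|_1+3C_*\sqrt N\|\psi\|_*=1.$$
Define probability vectors $\pi_0=|\psi|+(1-\|\psi\|_1)1_{\{u\}}$ and $\pi_1=\pi_0+\psi$. Let $\mathcal P_i=\sum_w\pi_i(w)w^{\otimes M}$.

Since $\pi_0(u)\ge\frac12$, the $\chi^2$ divergence between the two views of any release is at most $2\|\sum_w\psi_wZ_w\|_2^2$. By (5), this is at most $1/(2N)$ for large $M$. The KL chain rule and Pinsker's inequality show that the two laws of the $N$ views are within $\frac12$ in total variation.

By Le Cam's two-point bound, the worst-case mean squared error is at least one eighth of the squared gap between the two targets. By the law of large numbers, this gap tends to $\sum_w\psi_wf(s(w))$. Its absolute value is therefore at most $3\delta$. By homogeneity, every $\psi\in\mathbb R^Y$ with sum zero satisfies
$$\Big|\sum_w\psi_wf(s(w))\Big|\le6\delta\|\psi\|_1+9C_*\sqrt N\,\delta\|\psi\|_*.$$

The set $\mathcal H|_Y$ is convex and symmetric, and it is compact by Montel's theorem. Separation in $\mathbb R^Y$ therefore gives
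$$(f\circ s)|_Y\in[-6\delta,6\delta]^Y+9C_*\sqrt N\,\delta\,\mathcal H|_Y+\{\text{constants}\}.$$
This provides an $F$ within $6\delta$ of $f\circ s$ on $Y$, with $|F-F(u)|\le18C_*\sqrt N\delta$ on $\Omega$. Since $s(u)=0$, the second bound in (6) follows. Let $Y$ increase to a dense set, and use Montel's theorem and continuity. ∎

For $K\ge3$, one value of $a$ works on all of $\Omega^{\rm rhom}$. Exhaustion and Montel's theorem then give (6) on $\Omega^{\rm rhom}$ itself.

We now prove the theorem. Take $\delta$ of order $N^{-1/2}$ in (6), and let $N\to\infty$. Montel's theorem gives a bounded holomorphic extension $F$ of $f\circ s$. In case 2 with $K=2$, do this on each $\Omega$ and join the extensions by the identity theorem.

The directions in $\mathcal A$ along which $s$ is constant are spanned by real vectors. The derivatives of $F$ along these vectors vanish on $\Delta$, and hence everywhere. The fibers of $s$ are convex, so $F$ factors through $s$. The resulting function is holomorphic because $s$ has local affine sections. ∎

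### A.4 Proof of Theorem 6.5

Let $D$ be the relevant region. For $P=1$, the map $s$ identifies $\mathcal A$ with $\mathbb C$. The poles of $f_R$ are the odd multiples of $z_0=i\pi/R$, each with residue $1/R$.

*Thresholds.* By (1) and (2), the stated conditions on $K$ say exactly that $z_0\notin\overline D$. If this holds, Theorem 6.2 gives the rate $N^{-1/2}$. Otherwise $f_R$ has no bounded holomorphic extension to $D$, and Theorem 6.4 excludes this rate. For $\mathrm{Rhom}_2$, the pole is interior, so there is no holomorphic extension at all.

Now assume that $D$ is bounded and $z_0\in D$. On the upper half of $D$, let $h$ be the harmonic measure of the nonreal boundary. Extend $h$ to $D$ by odd reflection, and put $\gamma=h(z_0)\in(0,1)$. For the lens, (2) gives $h(z)=\frac K\pi\arg\frac{1+z}{1-z}$, so $\gamma=2K\vartheta/\pi$.

*Lower bound.* Take $F$ from (6), and put $E(z)=1-(1+e^{-Rz})F(z)$. Then $E(z_0)=1$. Also $|E|=O(\delta)$ on $(-1,1)$, and $|E|=O(1+\sqrt N\delta)$ on $D$. The two-constants theorem gives
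$$1\le O(1)\,\delta^{1-\gamma}(1+\sqrt N\delta)^\gamma.\tag{7}$$
Hence $\delta\ge cN^{-\gamma/2}$ for a constant $c>0$ and every $\delta>\mathcal E_N(f_R)$.

*Upper bound.* Fix $t<1$ close to 1, and put $\gamma_t=h(tz_0)$. A harmonic conjugate gives a holomorphic $g$ on $D/t$ with $|g(z)|=e^{h(tz)}$. Thus $e^{-1}\le|g|\le e$, and $|g|=1$ on $[-1,1]$.

The maximum principle gives $h(cz)\le h(z)$ on the upper half of $D$ for $0<c<1$. So $|h(tp)|\ge\gamma_t$ at every pole $p\in\overline D$. Choose a neighborhood $U$ of $\overline D$ whose closure lies in $D/t$ and contains no other poles. Define
$$F_l(z)=f_R(z)-\sum_{\text{poles }p\in\overline D}\frac1{R(z-p)}\Big(\frac{g(z)}{g(p)}\Big)^{l\operatorname{sgn}(\operatorname{Im}p)}.$$
The poles cancel, so $F_l$ is holomorphic on $U$. On $[-1,1]$ we have $|F_l-f_R|=O(e^{-l\gamma_t})$. On $\partial U$, and hence on $U$, we have $|F_l|=O(e^{l(1-\gamma_t)})$.

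Average $N$ estimates of $F_l$ from Theorem 6.2, with $l=\lceil\frac12\ln N\rceil$. The root mean squared error is $O(N^{-\gamma_t/2})$, uniformly in $M$. Let $t\to1$. ∎

### A.5 Proof of Theorem 6.6

By Sec. 2.2, $Mb\beta^2\le1$. Give every party the input $z\in(-1,1)$. The PBM sum $Q$ has law $\mathrm{Binom}(Mb,\frac12+\beta z)$, and its likelihood ratio against $z=0$ is
$$Z_z=(1+2\beta z)^Q(1-2\beta z)^{Mb-Q}.$$
For complex $z$,
$$\|Z_z\|_2^2=(1+4\beta^2|z|^2)^{Mb}\le e^{4|z|^2}.$$
For every real $g$ with $\|g\|_2\le1$, the real polynomial $z\mapsto\mathbb E_0[gZ_z]$ is thus bounded by $e^{2|z|^2}$. By $L^2$ duality, (5) holds on every bounded convex domain $\Omega\ni0$, with $C_*=\sup_\Omega e^{2|z|^2}$. The proof of Lemma A.3 applies with these constant inputs in place of $w^{\otimes M}$.

Take for $\Omega$ the ellipse with foci $\pm1$ whose semiaxes sum to a large number $\varrho$. Apply the two-constants theorem on $\Omega\setminus[-1,1]$. This gives (7) with
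$$\gamma=\operatorname{arsinh}(\pi/R)/\ln\varrho.$$
Since $\varrho$ is arbitrary, $\mathcal E_N(f_R)\ge N^{-o(1)}$. ∎

**Remark A.4 (Learning the intercept).** In the proof of Lemma A.3, give the server binary labels that are independent of the embeddings and have mean $\mathbb E_{\mathcal P_0}f_R(s)$ under both hypotheses. The intercept that minimizes the expected logistic loss is 0 under $\mathcal P_0$. The sigmoid is $\frac14$-Lipschitz, so under $\mathcal P_1$ the optimal intercept has absolute value at least four times the gap between the targets. The labels carry no information about the hypothesis. Therefore (6), and every lower bound above for $f_R$, also holds for the root mean squared error of the learned intercept.
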